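# Bounded-Loss Market Makers That Compete with a Clairvoyant

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much profit a market maker over $n$ outcomes can guarantee without a statistical model of its traders. Traders arrive in adversarial order, trade once in bounded size, and may be risk neutral or risk averse. The benchmark is a clairvoyant who knows all of them in advance, charges each her reservation price, and holds inventory at most $D$. Suppose the clairvoyant earns $w$ per period over $T$ periods. We give a randomised market maker, with arbitrarily small worst-case loss, whose expected worst-case profit per period is at least the solution $\rho$ of $\rho(1+\ln(1/\rho))=w$. The error terms are $\tilde O(\sqrt{D\ln n/T})$ per period, which is optimal up to logarithmic factors. No larger function of $w$ can be guaranteed for all $n$, even against a fixed price list on i.i.d. risk-neutral traders. We also determine how far the overround LMSR of Della Penna and Reid is from optimal. For quasi-linear traders and small $w$, the best fixed overround guarantees $\Theta(w/\log(n/w))$ on i.i.d. sequences, and only $\Theta(w^2/n)$ on arbitrary sequences when $n\ge3$ and liquidity is sublinear in $T$.

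## 1 Introduction

We study distribution-free guarantees on the profit of a market maker in state-contingent claims. Della Penna and Reid [1] multiply a fair cost function by an *overround* and tune that number with a bandit algorithm. Their guarantee is relative to the best overround and requires demand to vary smoothly with it. They close by asking how far overround market makers can be from the best market maker with bounded risk.

Behind that question lies a larger one: how much of the money available in a market can any market maker be sure to collect? We measure the money available by the profit $wT$ of a clairvoyant with limited inventory. The answer is given by
$$\Psi(\rho)=\rho\Big(1+\ln\frac1\rho\Big),\qquad \Phi=\Psi^{-1}\ \text{ on }[0,1].$$
For small $w$ we have $\Phi(w)\sim w/\ln(1/w)$.

Our market maker earns $\Phi(w)$ per period, up to error terms, from one-time traders whose demands are bounded and divisible (Theorem 1). It observes only its own sales. It handles three sub-problems separately.

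1. *Prices.* A logarithmic market scoring rule (LMSR) with slowly moving prices offers traders almost all of the clairvoyant's gains.
2. *Margin.* It adds a fee drawn log-uniformly between its average fee income so far and $1$. This replaces the bandit. Learning the margin costs $O(\log T)$, where a bandit would add regret of order $T^{2/3}$.
3. *Risk.* It starts at a small scale and doubles that scale out of its earnings.

No market maker improves on $\Phi$ uniformly in $n$ (Theorem 2). The error terms are tight up to logarithms, and the clairvoyant's inventory limit cannot be replaced by a limit on its loss (Theorem 3).

Theorems 4 and 5 answer the question of [1] for the overround LMSR with quasi-linear traders. For small $w$, the guaranteed long-run profit rates are as follows.

| | arbitrary sequences | i.i.d. traders |
|---|---|---|
| Best fixed overround LMSR, liquidity $o(T)$ | $\Theta(w^2/n)$ for $n\ge3$ | $\Theta(w/\log(n/w))$ |
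| Market maker of Section 4 | $\Phi(w)$ | $\Phi(w)$ |

### 1.1 Examples

Take two outcomes and risk-neutral traders with beliefs uniform on $[0,1]$, each buying at most one share. A clairvoyant earns $1/4$ per period. Posting the price $3/4$ on both assets earns $1/8$. Our guarantee is $\Phi(1/4)\approx0.068$, and it holds on every sequence that is worth $1/4$ per period to the clairvoyant.

At the other extreme, let the first $T/2$ traders want asset 1 and the rest want asset 2, all at price $0.9$. Serving everyone earns $0.4T$. But a market maker with bounded loss cannot serve the first half, since the second might never come. The inventory limit removes such gains from the benchmark.

## 2 Related Literature

Cost function market makers originate with Hanson [2] and are characterised in [3]. The idea of financing liquidity from fees comes from [4, 5], and [6] adapts liquidity by online learning. Regret bounds for market making compare with restricted families, such as spread-based strategies [7] or fixed bid and ask prices [8, 9]. Learning odds in binary betting markets is studied in [10], and bookmaking against adversarial bets in [11]. Optimal multi-asset market makers for a known distribution are studied in [12].

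Adding a random surcharge to turn a welfare guarantee into a logarithmic profit guarantee goes back to Awerbuch, Azar and Meyerson [13]; see also [14]. The closest result of this kind is by Azar, Buchbinder, Levin and Vardi [15], who use exponential prices to trade bundles online against an offline optimum. Their trader obeys a hard inventory cap, and their ratio grows with the number of goods and requires a multiplicative advantage in values. Our market maker is constrained in loss and may hold more inventory than the benchmark. In this setting we obtain the exact guarantee, whose leading term does not depend on $n$.

For a single sale, log-uniform prices appear in [16], and $\Phi(w)$ is the known optimal revenue guarantee when the buyer's mean value $w$ is given [17]. We attain it online with $w$ unknown, in a market where the cost of a sale depends on all the other sales. The proof of Lemma 2 is a follow-the-leader calculation of a standard kind [18]. The $T^{2/3}$ rate for bandit pricing is from [19]. Theorem 2(b) adapts the use of nearly disjoint random sets in lower bounds for lottery pricing, as in Dughmi, Han and Nisan [20]. Theorem 3(a) rests on the maximal variation of bounded martingales [21, 22].

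## 3 Framework

There are $n\ge2$ outcomes, and asset $i$ pays $1$ if outcome $i$ occurs. We write $\Delta$ for the probability simplex, $e_i$ for the basis vectors and $\mathbf 1_A$ for the indicator of a set $A$.

In each period $t=1,\dots,T$ the market maker posts nonnegative prices for some bundles $s\in[0,1]^n$. One trader buys at most one bundle. The market maker's *value* is its worst-case profit,
$$V_t=(\text{payments received up to period }t)-\max_i q_{t,i},$$
where $q_t$ is the sum of the bundles sold. Its loss is bounded by $B$ if $V_t\ge-B$ always holds.

### 3.1 Cost functions

The LMSR with liquidity $b$ is $C(q)=b\ln\big(\frac1n\sum_ie^{q_i/b}\big)$, with prices $\pi(q)=\nabla C(q)\in\Delta$. For $s\in[0,1]^n$,
$$\max_iq_i-b\ln n\le C(q)\le\max_iq_i,\tag{1}$$
$$C(q+s)-C(q)\le\langle\pi(q),s\rangle+\frac1{8b},\qquad \tfrac12\|\pi(q+s)-\pi(q)\|_1\le\frac1{4b}.\tag{2}$$
The first part of (2) is Hoeffding's lemma. For the second, the derivative of $\pi$ in direction $s$ has $\ell_1$ norm $\sum_i\pi_i|s_i-\langle\pi,s\rangle|/b\le1/(2b)$.

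The *overround LMSR* $M(a,b)$ of [1] charges $a\,(C(q+s)-C(q))$ for a fixed $a\ge1$.

### 3.2 Assumptions on traders

A trader has a reservation price $v(s)$ for each bundle.

- **T1 (No free money).** $v(0)=0$ and $v(s)\le\max_is_i$.
- **T2 (Divisibility).** $v(\kappa s)\ge\kappa v(s)$ for $\kappa\in[0,1]$.
- **T3 (Participation).** She never pays more than $v(s)$ for $s$. If some bundle is priced strictly below its reservation price, she buys one of the offered bundles.

These hold for every expected-utility maximiser with strictly increasing concave utility, whatever her beliefs, endowment and budget. They also hold for divisible limit orders.

A trader is *quasi-linear* if she maximises $v(s)$ minus the price, and we then assume that a maximiser exists. She is *risk neutral* if in addition $v(s)=\langle\theta,s\rangle$ for a belief $\theta\in\Delta$.

An adversary chooses trader $t$ knowing the whole past, but not the market maker's random draw in period $t$. The trader's *surplus* at a price vector $x\ge0$ is
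$$S_t(x)=\sup_s\{v_t(s)-\langle x,s\rangle\}\in[0,1].$$

### 3.3 The clairvoyant

The clairvoyant faces the realised sequence of traders. In period $t$ it creates $m_t\in\mathbb R$ complete sets of assets at unit cost and sells a bundle $s_t$ for $v_t(s_t)$. It keeps a stock $I_t\in[0,D]^n$ and may discard assets, so that
$$I_0=0,\qquad I_t\le I_{t-1}+m_t\mathbf 1-s_t.$$
Let $W_D$ be the supremum of $\sum_t(v_t(s_t)-m_t)$ over such plans. We take $D\ge1$.

On these traders, every market maker that maintains $\max_iq_{t,i}-\min_iq_{t,i}\le D$ has $V_T\le W_D$. To see this, take $I_t=(\max_iq_{t,i})\mathbf 1-q_t$ and let $m_t$ be the increase in $\max_i q_{t,i}$.

**Lemma 1.** *For any $p_1,\dots,p_T\in\Delta$,*
$$W_D\le\sum_{t}S_t(p_t)+D\sum_{t<T}\tfrac12\|p_{t+1}-p_t\|_1.$$

*Proof.* Pairing the stock constraint with $p_t$ gives $v_t(s_t)-m_t\le S_t(p_t)-\langle p_t,I_t-I_{t-1}\rangle$. Summation by parts gives
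$$-\sum_t\langle p_t,I_t-I_{t-1}\rangle=\sum_{t<T}\langle p_{t+1}-p_t,I_t\rangle-\langle p_T,I_T\rangle.$$
The claim follows from $I_t\in[0,D]^n$. ∎

For i.i.d. traders put $w^*=\min_{p\in\Delta}\mathbb E\,S_1(p)$. Lemma 1 with constant prices gives $\mathbb EW_D\le w^*T$ for every $D$. So no market maker earns more than $w^*T$ in expectation, whatever risk it takes.

## 4 Market Making without a Bandit

### 4.1 The fee rule

Given fee incomes $g_t\in[0,1]$, define
$$X_t=\sum_{\tau\le t}g_\tau,\qquad r_t=\frac{1+X_{t-1}}{t+1}\in(0,1).$$
The fee $f_t$ is drawn from $[r_t,1]$ with density $1/(f\ln(1/r_t))$.

Suppose a trader accepts every fee below some $y\le1$. Her expected payment is at least $(y-r_t)/\ln(1/r_t)$, so
$$\mathbb E\big[r_t+g_t\ln(1/r_t)\big]\ge y.\tag{3}$$
The quantity in brackets is the Poisson log loss of $r_t$ as a forecast of $g_t$. The running average is a good forecaster for this loss.

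**Lemma 2.** *For every $g_1,\dots,g_T\in[0,1]$ and $r\in(0,1)$,*
$$\sum_t\big(r_t+g_t\ln(1/r_t)\big)\le rT+(1+X_T)\ln(1/r)+4\ln(T+2).$$

*Proof.* Let $L_t(r)=(t+2)r+(1+X_t)\ln(1/r)$, which is minimised at $r_{t+1}$. The left side equals
$$\sum_t\big(L_t(r_t)-L_{t-1}(r_t)\big)=L_T(r_{T+1})-L_0(r_1)+\sum_t\big(L_t(r_t)-L_t(r_{t+1})\big).$$
Use $\ln z\le z-1$ and $r_{t+1}-r_t=(g_t-r_t)/(t+2)$ to obtain
$$L_t(r_t)-L_t(r_{t+1})=(t+2)\Big(r_t-r_{t+1}+r_{t+1}\ln\frac{r_{t+1}}{r_t}\Big)\le\frac{(g_t-r_t)^2}{(t+2)r_t}\le\frac{g_t}{1+X_{t-1}}+\frac1{t+2}.$$
Since $z\le2\ln(1+z)$ on $[0,1]$, these terms sum to at most $3\ln(T+2)$. Finally, $L_T(r_{T+1})\le L_T(r)$ and $2r-L_0(r_1)\le1\le\ln(T+2)$. ∎

Since $\Psi(\rho)=\min_r\{r+\rho\ln(1/r)\}$, for $w<1$ we have
$$\Phi(w)=\sup_{0<r<1}\frac{w-r}{\ln(1/r)},\tag{4}$$
where we set $\Phi(w)=0$ for $w\le0$.

### 4.2 The market maker

Fix a loss budget $B>0$ and a liquidity $b$ with $K:=b\ln n\ge1$. Let $J\ge0$ be the least integer with $2^{-J}K\le B$.

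The market maker runs in stages with scales $\kappa=2^{-J},2^{-J+1},\dots,1$. Each stage starts a fresh LMSR at $q=0$. The fee rule is never restarted. In period $t$:

1. Draw $f_t$. For each $s\in[0,1]^n$, offer the bundle $\kappa s$ at the price
$$\kappa\big(C(q+s)-C(q)+f_t\big).\tag{5}$$
2. If the trader buys $\kappa s$, set $g_t=f_t$ and $q\leftarrow q+s$. Otherwise set $g_t=0$.
3. If $\kappa<1$ and the $g_t$ of this stage sum to at least $2K$, begin the next stage.

**Theorem 1.** *The loss of this market maker is bounded by $B$. For all $T$ and $D$, and every adversary whose traders satisfy T1–T3,*
$$\mathbb EV_T\ \ge\ T\,\Phi\Big(\frac{\mathbb EW_D-R}{T}\Big)-3K(J+1),\qquad R=\frac{DT}{2b}+DJ+4\ln(T+2).$$
*For i.i.d. traders, $\mathbb EW_D-R$ may be replaced by $w^*T-T/(8b)-4\ln(T+2)$.*

Suppose that $T\ge2$, $D\ln n\le T$ and $B\le1$, and take $b=\sqrt{DT/\ln n}$. Both error terms are then $O\big(\sqrt{DT\ln n}\,\ln(2T/B)\big)$, with an absolute constant.

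*Proof.* **Risk.** By (1), a stage of scale $\kappa$ whose $g_t$ have so far summed to $x$ has earned at least $\kappa(x-K)$ in every outcome.

We claim that $B+V\ge\kappa K$ at the start of each stage. This holds initially by the choice of $J$. A completed stage earns at least $\kappa K$, so it holds at the next scale $2\kappa$ as well. Hence $V_t\ge-B$ throughout.

Each of the at most $J$ stages with $\kappa<1$ contributes at most $2K+1$ to $X_T$. Completed stages have nonnegative earnings, and the last stage entered loses at most $K$ before fees. Therefore
$$V_T\ge X_T-(2K+1)J-K\ge1+X_T-3K(J+1).\tag{6}$$

**Profit.** Let $p_t=\pi(q)$ at the start of period $t$, and put $y_t=S_t(p_t)-1/(8b)$. If $f_t<y_t$, then by (2) some $s$ has $v_t(s)>C(q+s)-C(q)+f_t$. By T2 the bundle $\kappa s$ is priced below its reservation price, and by T3 the trader buys. So (3) holds with $y=y_t$, conditionally on the past and on trader $t$.

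Summing over $t$ and applying Lemma 2 gives, for every $r\in(0,1)$,
$$\mathbb E\sum_tS_t(p_t)\le rT+(1+\mathbb EX_T)\ln\frac1r+\frac T{8b}+4\ln(T+2).\tag{7}$$
Prices move by at most $1/(4b)$ in total variation per period, except at the at most $J$ restarts. Lemma 1 therefore gives
$$W_D\le\sum_tS_t(p_t)+\frac{DT}{4b}+DJ.$$
Combining this with (7) yields $\mathbb EW_D-R\le rT+(1+\mathbb EX_T)\ln(1/r)$ for every $r$. Now apply (4) and (6).

For i.i.d. traders, $p_t$ is independent of trader $t$, so the left side of (7) is at least $w^*T$. ∎

### 4.3 Convex prices

A flat fee makes the price discontinuous at the empty bundle. For quasi-linear traders this can be avoided. Write $c(s)=C(q+s)-C(q)$ and replace (5) by the convex price
$$\kappa\big((1-f_t)\,c(s)+f_t\max_is_i\big).$$
Set $g_t=f_t\varphi(s)$, where $\varphi(s)=\max_is_i-c(s)\in[0,1]$. The payment is again $\kappa(c(s)+g_t)$.

Theorem 1 then holds unchanged, and only (3) needs a new proof. The function
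$$F(f)=\max_s\{v_t(\kappa s)/\kappa-c(s)-f\varphi(s)\}$$
is convex. Almost everywhere, its derivative is $-\varphi$ at the chosen bundle. Also $F(1)=0$ by T1, and $F(r_t)\ge y_t-r_t$ by T2. Hence
$$\mathbb E[g_t]\ln(1/r_t)=-\int_{r_t}^1F'(f)\,df\ge y_t-r_t.$$

## 5 Limits on All Market Makers

In this section all traders are risk neutral. The market maker may take unlimited risk and may be told each belief after its period.

### 5.1 The function $\Phi$ is optimal

Fix $\rho\in(0,1)$. Let $\tau\in[\rho,1]$ satisfy $\Pr(\tau\ge x)=\rho/x$ on that interval, so that $\mathbb E\tau=\Psi(\rho)$. Let $U$ be the uniform distribution on a set of outcomes, and $U_A$ the uniform distribution on a nonempty subset $A$ of it.

The *margin* of a sale is its price minus $\langle U,s\rangle$. The value $V_T$ is at most the sum of the margins. The next lemma is the usual one-dimensional revenue calculation [23].

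**Lemma 3.** *For any fixed price list and any $A$, the expected margin from a trader with belief $(1-\tau)U+\tau U_A$ is at most $\rho\,(1-U(A))$.*

*Proof.* A sale with margin $f$ gives the trader utility $\tau x-f$, where $x=\langle U_A-U,s\rangle\le1-U(A)$. Her optimal utility $u(\tau)$ is convex and nonnegative, and her choice $x(\tau)$ is a subgradient of it. So the expected margin is
$$\int_\rho^1\big(\tau u'(\tau)-u(\tau)\big)\frac{\rho\,d\tau}{\tau^2}+\rho\big(x(1)-u(1)\big)=\rho\,x(1)-u(\rho)\le\rho\,(1-U(A)).\qquad∎$$

**Theorem 2.** *Fix $\rho\in(0,1)$.*

*(a) For every $n$ there are i.i.d. traders on which every market maker has $\mathbb EV_T\le(1-\frac1n)\rho T$, while $\mathbb EW_D\ge(1-\frac1n)\Psi(\rho)T-D$ for $D=\sqrt{2T\ln(2nT)}$.*

*(b) For every $\delta\in(0,1)$ there is $c_\delta$ such that the following holds when $T\ge c_\delta$ and $n\ge c_\delta\ln T$. For every market maker there are i.i.d. traders on which it has $\mathbb EV_T\le(\rho+\delta)T$, while some fixed price list has $\mathbb EV_T\ge(\Psi(\rho)-\delta)T$.*

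*Proof.* (a) Let $U$ be uniform on all outcomes, and let $A$ be a uniformly random singleton independent of $\tau$. Lemma 3 gives the first claim.

The clairvoyant sells each trader $\mathbf 1_A$ for $\frac1n+(1-\frac1n)\tau$. By Hoeffding's maximal inequality, with probability at least $1-1/T$ we have $|q_{t,i}-t/n|\le D/2$ for all $t$ and $i$. On that event the plan is feasible and costs at most $T/n+D/2$. So $\mathbb EW_D\ge(1-\frac1n)\Psi(\rho)T-D/2-1$. This proves the claim for $T\ge2$, and it is trivial for $T=1$.

(b) Put $m=\lceil6/\delta\rceil$ and $N=m^3T$. Let $U$ be uniform on $n_0=\lceil c\,m^4\ln(mT)\rceil$ of the outcomes, where $c$ is a large absolute constant.

Form $N$ partitions of these outcomes, each by giving every outcome an independent uniform label from $\{1,\dots,m\}$. By Hoeffding's inequality and a union bound, with positive probability:

- every cell has size within $n_0/(4m)$ of $n_0/m$;
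- cells of different partitions share at most $3n_0/(2m^2)$ outcomes.

Fix such partitions. For distinct cells $A$ and $A'$ we then have $U(A')\le2/m$ and $U_A(A')\le2/m$.

Draw independent copies $\tau_1,\dots,\tau_N$ of $\tau$ once. Each trader picks a uniform partition $l$ and a uniform cell $A$ of it, and believes $(1-\tau_l)U+\tau_lU_A$.

If her partition has not appeared before, $\tau_l$ is independent of the posted prices, so her expected margin is at most $\rho$. A repeat has probability at most $1/m$ and yields margin at most $1$. Averaging over the $\tau_l$, we get $\mathbb EV_T\le(\rho+1/m)T$.

The mean of the $\tau_l$ is at least $\Psi(\rho)-1/m$, except with probability at most $e^{-2mT}\le1/(2m)$. Since $|V_T|\le T$, some realisation with this property has $\mathbb EV_T\le(\rho+2/m)T$. Fix it. The traders are now i.i.d.

Consider the list that offers $\mathbf 1_A$ at price $\tau_l-1/m$ for each cell $A$ of each partition $l$ with $\tau_l>3/m$. A trader values her own cell at $\tau_l$ or more, and every other cell at $2/m$ or less. So she buys her own cell if it is offered, and otherwise buys nothing.

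Expected revenue is at least $(\Psi(\rho)-4/m)T$. Each outcome is covered with probability at most $1/m$ per period, so $\mathbb E\max_iq_{T,i}\le T/m+\sqrt{T\ln n_0}$. This is at most $2T/m$ for large $T$. ∎

By part (b), once $n$ is large compared with $\log T$, a good fixed price list is as hard to compete with as a clairvoyant.

### 5.2 The role of inventory

**Theorem 3.** *In each of the following cases there is a random sequence of traders, with the stated property, on which every market maker has $\mathbb EV_T\le0$.*

*(a) For an integer $D$, $k=\lfloor\log_2n\rfloor$ and $T\ge2Dk$: $\ \mathbb EW_D\ge\sqrt{DTk}/16$.*

*(b) For $n=2$ and $T\ge768$: with probability at least $1/2$, a clairvoyant with no inventory limit and loss bounded by $1$ earns at least $T/768-1$.*

*Proof.* In both cases the beliefs $\theta_t$ will form a martingale. Let $z_t\in\mathbb R^n$ be the market maker's gain from period $t$ in each outcome. Trade is voluntary, so $\langle\theta_t,z_t\rangle\le0$. Hence
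$$\mathbb EV_T\le\sum_t\mathbb E\langle\theta_T,z_t\rangle=\sum_t\mathbb E\langle\theta_t,z_t\rangle\le0.$$

A *step* of width $d$ and size $\eta$ on an event consists of $d$ traders who give the event probability $x$, followed by $d$ traders who give it probability $x\pm\eta$, with a fair random sign. The next step starts from the new belief.

If the probability is about to fall, the clairvoyant sells the event to the first group and its complement to the second. Otherwise it does the reverse. It gains $d\eta$, ends with a balanced book, and has imbalance and interim loss at most $d$. Unused periods repeat the current belief.

(a) Identify $2^k$ outcomes with $k$ binary events and use product beliefs. Let $m=\lfloor T/(2Dk)\rfloor$ and $\eta=1/(2\lceil2\sqrt m\rceil)\ge1/(6\sqrt m)$. Each event in turn starts at probability $1/2$ and takes $m$ steps of width $D$ and size $\eta$, stopping at $0$ or $1$.

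By Kolmogorov's inequality, each event takes all its steps with probability at least $3/4$. So
$$\mathbb EW_D\ge\tfrac34kmD\eta\ge kD\sqrt m/8\ge\sqrt{DTk}/16.$$

(b) Let $L$ be the largest integer with $384\cdot2^L\le T$. Start at belief $1/2$. For $l=L,L-1,\dots,1$, take $32l^2$ steps of width $2^{L-l}$ and size $1/(32l^2)$. Stop if the belief leaves $[0.05,0.95]$.

This uses at most $64\cdot2^L\sum_ll^22^{-l}\le T$ periods. The total variance is below $0.052$, so by Kolmogorov's inequality the walk is never stopped with probability at least $1/2$.

In that case the clairvoyant enters level $l$ with value $2^{L-l}-1$, risks at most $2^{L-l}$, and gains $2^{L-l}$. It ends with $2^L-1\ge T/768-1$. ∎

By part (a), any bound of the form $\mathbb EV_T\ge T\Phi((\mathbb EW_D-R)/T)-R'$ with $0<R'\le T$ requires $R+R'\ln(eT/R')\ge\sqrt{DTk}/16$. So the error terms of Theorem 1 are optimal up to logarithmic factors.

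## 6 Overround Market Makers

Traders in this section are quasi-linear, and each $M(a,b)$ runs from $q=0$ on its own trades. Write $Q=\max_iq_{T,i}$. By (1),
$$(a-1)Q-ab\ln n\le V_T\le(a-1)Q.\tag{8}$$
We repeatedly use the trader's first-order condition. If she buys a positive amount of a bundle, then $a$ times its post-trade LMSR price is at most her marginal value for it.

### 6.1 Arbitrary sequences

**Theorem 4.** *(a) If $W_D\ge wT$ with $0<w\le1$, then $M(1+w/2,\sqrt{DT/\ln n})$ has*
$$V_T\ge\frac{w^2T}{4(n-1)}-O\big(\sqrt{DT\ln n}\big).$$

*(b) Let $n\ge3$, let $0<w\le1/128$, and let $4(n-2)$ divide $T$. There is a sequence of traders with monotone concave reservation prices and $W_1\ge wT$ on which every $M(a,b)$ has*
$$V_T\le O(w^2T/n)+O\big(n^2b\ln(1/w)\big).$$

*All implied constants are absolute.*

*Proof of (a).* By (2), trader $t$ gains at least $S_t(p_t)-(a-1)-a/(8b)$, where $p_t$ is the current LMSR price. By Lemma 1 the traders gain at least $wT/2-DT/(2b)$ in total.

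By T1 their purchases are worth at most $nQ$ to them, and by (1) they pay at least $Q-b\ln n$. Hence
$$(n-1)Q\ge wT/2-DT/(2b)-b\ln n.$$
Now apply (8). ∎

For part (b), a little early trade leaves the market maker holding assets that it prices at almost zero. Later traders take small amounts of these in place of the trades that would have been profitable.

*Proof of (b).* Put $\varepsilon=4w$, $k=n-2$, $h=32\varepsilon/k$ and $E=\{1,\dots,n-1\}$.

The *opening phase* has $T/2$ traders, who alternate between
$$v(s)=(\tfrac12+\varepsilon)\min(s_1,h)\quad\text{and}\quad v(s)=(\tfrac12+\varepsilon)\min(s_n,h).$$
Then, for $i=2,\dots,n-1$, *phase $i$* has $T/(2k)$ traders. They alternate between
$$v(s)=\max\Big\{\tfrac{1+\varepsilon}2x+\tfrac14z\ :\ x,z\ge0,\ \ x\mathbf 1_E+ze_i\le s,\ \ x+\tfrac z{16\varepsilon}\le1\Big\}$$
and $v(s)=\frac{1+\varepsilon}2s_n$. Selling $\mathbf 1_E$ and $e_n$ alternately in these phases gives $W_1\ge\varepsilon T/4=wT$.

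Fix $(a,b)$. LMSR prices are positive, so traders buy nothing superfluous. Let $Y\le hT/4$ be the amount of asset 1 sold in the opening phase, and let $X$ be the total of the amounts $x$ sold later. Define
$$Z=b\ln\sum_{j\in E}e^{q_j/b},\qquad \ell=Z-q_n=b\ln\frac{\pi(E)}{\pi_n}.$$

A purchase of asset $n$ leaves $\pi_n\le\frac12+\varepsilon$, and all other purchases lower $\pi_n$. So $\pi_n\le\frac12+\varepsilon$ and $\ell\ge-5b\varepsilon$ at all times. A purchase with $x>0$ raises $\ell$ by at least $x$ and leaves $\ell\le5b\varepsilon$. Therefore every purchase has
$$x\le10b\varepsilon.\tag{9}$$

Throughout phase $i$ we have $\pi_i\le2\pi(E\setminus\{i\})$. This holds at the start of the phase because $q_i\le q_1$. Only purchases with $z>0$ change the ratio, and they leave $\pi_i\le1/4$, hence $\pi(E\setminus\{i\})\ge1/8$. So during the phase $Z$ grows by at most the total $x$ sold plus $b\ln3$. It follows that
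$$Q\le X+Y+3nb.\tag{10}$$

We now bound $X$ in four cases.

*Case 1: $a>1+\varepsilon$.* After the opening phase, a purchase of asset $n$ leaves $\ell>0$, and a purchase with $x>0$ leaves $\ell<0$. Once $\ell$ is positive it stays positive. So all purchases with $x>0$ occur while $\ell$ rises from at least $-5b\varepsilon$ to below $0$. Thus $X\le5b\varepsilon$.

*Case 2: $b<h/\varepsilon$.* By (9), $X\le\frac52hT$.

*Case 3: $b>\varepsilon T/k$.* Then $X\le T/4\le nb/\varepsilon$.

*Case 4: $a\le1+\varepsilon$ and $h/\varepsilon\le b\le\varepsilon T/k$.* By induction, each opening trader finds her asset at price at most $1/2$. Buying $h$ raises it to at most $\frac12+\frac\varepsilon4$, by (2). Since $a(\frac12+\frac\varepsilon4)<\frac12+\varepsilon$, she buys all of $h$. So $Y=8\varepsilon T/k$.

The amounts $z$ in phase $i$ total at most $4\varepsilon T/k$. Hence $q_1-q_i\ge4b$ and $\pi_i\le e^{-4}$ throughout that phase.

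Suppose a trader chose $x>0$. She could lower $x$ while raising $z$ at $16\varepsilon$ times the rate. Her gain would change at the rate
$$16\varepsilon\big(\tfrac14-a\pi_i\big)-\Big(\tfrac{1+\varepsilon}2-a\pi(E)\Big)\ge2\varepsilon-\tfrac32\varepsilon>0,$$
which contradicts optimality. Thus $X=0$.

If $a<1+4\varepsilon$, these cases together with (8) and (10) give
$$V_T\le4\varepsilon Q\le11\varepsilon hT+O(nb)=O(w^2T/n)+O(nb).$$

If $a\ge1+4\varepsilon$, then $\pi_1$ and $\pi_n$ never exceed $(\frac12+\varepsilon)/(1+4\varepsilon)$ in the opening phase. The other assets therefore keep total price at least $\varepsilon$, which forces $Y\le b\ln(n/\varepsilon)$. By Case 1 and (10), $Q=O(nb\ln(1/\varepsilon))$. By T1 and T3 the payments total at most $nQ$, which completes the proof. ∎

### 6.2 IID traders

Let $\rho_{\rm over}=\sup_{a,b}\limsup_T\mathbb EV_T/T$ be the best long-run profit rate of an overround LMSR. Write $H_n=\sum_{i\le n}1/i$.

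**Theorem 5.** *For i.i.d. quasi-linear traders,*
$$w^*\le\rho_{\rm over}\Big(1+\ln\frac{n-1}{\rho_{\rm over}}\Big).$$
*Conversely, for every $n\ge2$ and $0<\lambda\le1/H_n$ there are i.i.d. traders with monotone concave reservation prices for which $\rho_{\rm over}\le\lambda$, while a fixed price list has long-run profit rate at least $\frac\lambda3\ln\frac n\lambda$.*

*Proof.* Let $G(a)=\min_{p\in\Delta}\mathbb ES_1(ap)$. This function is nonincreasing and $1$-Lipschitz, with $G(1)=w^*$. By T1, uniform prices give $G(n)=0$.

Under $M(a,b)$, each trader's expected gain is at least $G(a)-a/(8b)$. Take $a'>a$, and let $p'$ attain $G(a')$. The traders' total gain is at most
$$\sum_tS_t(a'p')+a'\langle p',q_T\rangle-aC(q_T)\le\sum_tS_t(a'p')+(a'-a)Q+ab\ln n.$$
Therefore
$$\liminf_T\frac{\mathbb EQ}T\ge\frac{G(a)-G(a')-a/(8b)}{a'-a}.$$
Apply (8), let $b\to\infty$, and then let $a'\downarrow a$. This gives $\rho_{\rm over}\ge(a-1)|G'(a)|$ almost everywhere. Hence
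$$w^*\le\int_1^n\min\Big\{1,\frac{\rho_{\rm over}}{a-1}\Big\}\,da,$$
which is the first claim. The converse uses two populations.

*First population.* With probability $\lambda/i$ the trader has $v(s)=s_i$, and otherwise $v=0$. Selling each $e_i$ at just under $1$ earns a rate arbitrarily close to $\lambda(H_n-1)$.

Under $M(a,b)$ there is no profit if $a=1$ and no trade if $a>n$. Otherwise every LMSR price stays at most $1/a$. Put $j=\lceil a\rceil$. The $j-1$ largest prices sum to at most $(j-1)/a<1$, so the $j$ largest obligations differ by at most a constant independent of $T$. One of them belongs to an asset $i\ge j$. Thus $\limsup\mathbb EQ/T\le\lambda/j$, and (8) gives $\rho_{\rm over}\le\lambda$.

*Second population.* The trader picks $A=\{1\}$ or its complement with equal probability. Her reservation price is $v(s)=\gamma(\min_{i\in A}s_i)$, where $\gamma(0)=0$ and $\gamma'(x)=\frac12(1+\min\{1,\lambda/x\})$. Selling the two bundles $\mathbf 1_A$ at just under $\gamma(1)$ earns a rate arbitrarily close to $\gamma(1)-\frac12=\Psi(\lambda)/2$.

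Under $M(a,b)$, consider the larger of the two numbers $b\ln\sum_{i\in A}e^{q_i/b}$. It bounds every obligation. A purchase of $x\mathbf 1_A$ raises it by at most $x$, and raises it only if $\pi(A)\ge1/2$ afterwards. In that case $a/2\le\gamma'(x)$, so $(a-1)x\le\lambda$. Hence $(a-1)Q\le\lambda T+(a-1)b\ln n$, and again $\rho_{\rm over}\le\lambda$.

Finally, $H_n>\ln n$ implies $\max\{\lambda(H_n-1),\ \Psi(\lambda)/2\}>\frac\lambda3\ln\frac n\lambda$. ∎

## 7 Conclusion and future work

Against one-time traders with bounded, divisible demands, an LMSR with a self-tuning fee collects $\Phi(w)$ per period when an inventory-limited clairvoyant collects $w$. It does so with any positive loss budget, and no market maker guarantees more for all $n$. A fixed overround on the LMSR loses a further $\log n$ in the ratio on i.i.d. traders, and a polynomial factor on arbitrary sequences.

Three questions remain. For a fixed small $n$, Theorems 1 and 2(a) leave an additive gap of $\ln\frac n{n-1}$ in the optimal ratio of clairvoyant profit to guaranteed profit. Theorem 4(b) covers fixed overrounds on the LMSR, and leaves open other base functions and overrounds that change over time. Finally, our fee is redrawn every period, so a trader who could wait would look for a low draw. We do not know whether $\Phi$ can be attained against such traders.
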